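\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The approximate quantum capacity region of the symmetric two-user optical interference channel for most couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two optical links coupled at a beam splitter form a basic quantum interference channel. We study how many qubits the two sender--receiver pairs can transmit when they have the same photon budget $N$, suffer the same pure loss $\lambda$, and have no classical side channel. We give an explicit polygon that contains the quantum capacity region, up to an absolute constant, for all parameter values. For all but a fraction $\epsilon$ of the coupling strengths in each octave, the polygon is achievable to within $O(\log(2/\epsilon))$ qubits, uniformly in $N$ and $\lambda$. It is also achievable to within $O(1+1/|\beta|)$ qubits whenever the crosstalk ratio is $P^{-\beta}$ with $\beta\neq0$, where $P=1+\min\{N,1/\lambda\}$. The capacity is not monotone in the crosstalk: for large $P$, each pair keeps one third of its crosstalk-free rate at $\beta=2/3$, but one half at $\beta=1/2$. For lossless links we find the entanglement-assisted sum capacity to the same accuracy.
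\end{abstract}

\section{Introduction}

Neighbouring waveguides exchange light, and so do neighbouring modes of one fibre. When the links carry qubits, this crosstalk does two kinds of damage. It adds noise at the wrong receiver, and it carries information away from the right one, which decoheres the message. The classical remedy is to decode part of the interference and subtract it \cite{HK}. That remedy is unavailable here, because a qubit cannot be decoded in two places.

For classical Gaussian channels, the price of interference is known. Etkin, Tse and Wang found the two-user capacity region to within one bit, at all strengths of signal and interference \cite{ETW}. Savov, Fawzi, Wilde, Sen and Hayden introduced the quantum interference channel and studied the transmission of classical messages over it \cite{SFWSH,FHSSW}. The optical case appears in \cite{GSW}. The simultaneous decoder conjectured in \cite{SFWSH} has since been constructed \cite{Sen,Wilde}. That paper closes by asking for the quantum, entanglement-assisted and hybrid capacities, and much less is known about these.

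Chakraborty, Nema and Sen gave inner bounds for quantum messages based on rate-splitting \cite{CNS}. Laurenza and Pirandola gave outer bounds that allow two-way classical communication \cite{LP}. When only one sender has a message, the problem becomes passive environment assistance \cite{KMWY}. For a beam splitter, Gaussian helper states were analysed in \cite{OMW}, and Fock states give a positive rate at every nonzero transmissivity \cite{LPGH}. The closest work is that of Wang and Jiang \cite{WJ}, continued in \cite{VLWJ}. They showed that two ideal Gottesman--Kitaev--Preskill codes, which have infinite energy, can cross a beam splitter of suitable rational transmissivity without error. They also studied finite energy numerically. These works do not give matching inner and outer bounds for two users at finite energy or with loss.

In this paper we prove a counterpart of the Etkin--Tse--Wang theorem for quantum messages. It covers two links with equal photon budgets and equal pure loss, and its gap is bounded outside a small set of couplings.

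Section~\ref{sec:summary} describes the results, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:entropy} develops the entropy inequalities behind the converses, and Section~\ref{sec:codes} constructs the codes. We prove the capacity theorems in Section~\ref{sec:capacity} and list open problems in Section~\ref{sec:discussion}.

\section{Summary of results}\label{sec:summary}

Without crosstalk, each link has quantum capacity $\log P$ up to an absolute constant, where $P=1+\min\{N,1/\lambda\}$ \cite{WPG,WQ}. With crosstalk, the capacity region is governed by the polygon $\cR$ of Definition~\ref{def:polygon}. No code exceeds $\cR$ by more than an absolute constant (Theorem~\ref{thm:outer}). Every point of $\cR$ is achievable up to a gap that depends on the coupling (Theorem~\ref{thm:inner}). For almost every coupling this gap stays bounded as $N$ and $\lambda$ vary. For lossless links, Theorem~\ref{thm:EA} gives the entanglement-assisted sum capacity with the same gap.

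Let the ratio of crossed power to direct power be $P^{-\beta}$ with $\beta\ne0$. The theorems show that the largest rate common to both pairs is
\[
d(\beta)\log P+O(1+1/|\beta|),
\]
with $d$ as in Table~\ref{tab:curve}. With entanglement assistance and $\lambda=0$, the same holds with $d_E$ in place of $d$. For $\beta\ge2/3$, the rate $d(\beta)\log P$ is reached by lowering the amplitudes until the crosstalk is harmless. Between $\beta=2/3$ and $\beta=1/2$, stronger crosstalk \emph{raises} the capacity, because there is room to align it. Entanglement fills exactly the resulting dip between $\beta=1/2$ and $\beta=1$.

\begin{table}[h]
\centering
\caption{Fraction of $\log P$ kept by each pair. Crosstalk grows from left to right.}
\label{tab:curve}
\renewcommand{\arraystretch}{1.5}
$\begin{array}{c|ccccccccc}
\beta&\ge2&[1,2]&[\frac23,1]&[\frac12,\frac23]&(0,\frac12]&[-\frac23,0)&[-1,-\frac23]&[-2,-1]&\le-2\\ \hline
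d&1&\frac\beta2&\frac\beta2&1-\beta&\frac{1+\beta}3&\frac13&1+\beta&0&0\\
d_E&1&\frac\beta2&\frac12&\frac12&\frac{1+\beta}3&\frac13&\frac{2+\beta}4&\frac{2+\beta}4&0
\end{array}$
\end{table}

Our guide is the link between coherence and privacy \cite{Devetak}. After a change of scale, $d$ is the curve known for the classical symmetric interference channel with confidential messages \cite{GTJ,Chen}. Our unassisted outer bounds are modelled on the classical converses in \cite{GTJ,Chen,XU,CG}. To carry them over, we show that entropies of modes mixed at beam splitters behave like differential entropies of sums. We also show that energy and loss confine each signal between the variances $1/P$ and $P$, even relative to a quantum reference. The codes combine the erasure mechanism of \cite{WJ} with aligned jamming \cite{XU,Chen} and real interference alignment \cite{MGMK}. A constant gap outside a small set of gains is the form of approximation used in \cite{NM}.

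\section{Preliminaries}\label{sec:prelim}

\subsubsection{Notation}
Logarithms are binary, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The letter $c$ denotes a positive absolute constant, which may change from line to line. The relations $\lesssim$ and $\simeq$ hold up to an \emph{additive} absolute constant. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$. For an integer $w\ge0$ we put $[w]=\{-w,\dots,w\}$.

We write $H$ for von Neumann entropy and $I(R\rangle B)=-H(R|B)$ for coherent information. A system of $n$ modes with mean photon number at most $nx$ has entropy at most $ng(x)$, where $g(x)=(x+1)\log(x+1)-x\log x$. All modes below have finite mean photon number, and all other systems have finite entropy.

Let $Y_1,\dots,Y_k$ be systems of $n$ modes each, and let $u$ be a real unit vector. Then $\sum_lu_lY_l$ denotes the $n$-mode system whose annihilation operators are these combinations, taken mode by mode. Orthogonal vectors $u$ give disjoint systems.

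\subsubsection{Definitions}

\begin{definition}
Let $0<\eta<1$, $0\le\lambda<1$ and $\kappa=\sqrt{(1-\eta)/\eta}$. In the \emph{symmetric optical interference channel}, each input mode $A_i$ passes through a pure-loss channel of transmissivity $1-\lambda$ and becomes $X_i$. The receivers obtain
\[
B_1=\sqrt\eta\,(X_1+\kappa X_2),\qquad B_2=\sqrt\eta\,(X_2-\kappa X_1).
\]
The coupling is \emph{weak} if $\kappa\le1$ and \emph{strong} if $\kappa>1$.
\end{definition}

Each sender has a photon budget $N>0$. We allow $N=\infty$ if $\lambda>0$. Put
\[
P=1+\min\{N,1/\lambda\},\quad p=\log P,\quad \tau=\min\{\kappa,1/\kappa\},\quad t=\tau^2,\quad b=\log(1/\tau).
\]
In Table~\ref{tab:curve} we have $\kappa^2=P^{-\beta}$, so that $b=|\beta|p/2$.

\begin{definition}\label{def:polygon}
The polygon $\cR=\cR(p)$ consists of the pairs $Q_1,Q_2\ge0$ that satisfy, for weak coupling,
\begin{align}
Q_i&\le p,\label{R1}\\
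2Q_i+Q_j&\le p+2b,\label{R2}\\
Q_1+Q_2&\le\max\{2b,\ 2p-4b\},\label{R3}\\
Q_i&\le\max\{2b,\ p-2b\},\label{R4}
\end{align}
and, for strong coupling,
\begin{align}
2Q_i+Q_j&\le p,\label{R5}\\
Q_i&\le(p-2b)^+.\label{R6}
\end{align}
\end{definition}

Let $\nu(t)$ be the least positive integer $\nu$ such that $|k-tl|\ge(2l)^{-\nu}$ for all positive integers $k,l$. If there is none, put $\nu(t)=\infty$. The gap in our theorems is proportional to
\begin{equation}\label{gap}
\Gamma=\min\Big\{\nu(t),\ 1+\frac{p}{b+1}\Big\}.
\end{equation}
In every octave $[t_0,2t_0]\subset(0,1]$, all but a fraction $\epsilon$ of the values of $t$ have $\nu(t)\le c\log(2/\epsilon)$. This is Lemma~\ref{lem:measure} in the Appendix. If $\kappa^2=P^{-\beta}$ with $\beta\neq 0$, then $\Gamma\le1+2/|\beta|$ without exceptions.

\subsubsection{Information processing task}

\begin{definition}
In an $(n,Q_1,Q_2,\epsilon)$ code, Sender $i$ holds a system of dimension $\lceil2^{nQ_i}\rceil$ that is maximally entangled with a reference $R_i$. She encodes it by an arbitrary quantum channel into $n$ modes, whose mean photon number is finite and at most $nN$. Receiver $i$ applies a decoding channel to his $n$ output modes. Each maximally entangled state must be restored with fidelity at least $1-\epsilon$.
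\end{definition}

The \emph{quantum capacity region} is the closure of the set of pairs that admit such codes for every $\epsilon>0$ and all large $n$. In an \emph{entanglement-assisted} code, Sender $i$ and Receiver $i$ also share a finite-dimensional entangled state of their choice. The two pairs still share nothing. Both regions are convex by time-sharing. Both are symmetric, since exchanging the users only changes signs that phase shifters can undo.

\section{Entropy inequalities for beam splitters}\label{sec:entropy}

\subsection{Sums of signals}

The first lemma belongs to the family of generalized strong subadditivity inequalities of De Palma and Trevisan \cite{DT}. We include a short proof by the displacement method of \cite{KS}.

\begin{lemma}\label{lem:basic}
Let $X,Y$ be $n$-mode systems in any joint state with a system $M$. Let $B=\sqrt\theta X+\sqrt{1-\theta}\,Y$ with $0<\theta\le1$. Then
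\[
H(B|M)\ge H(X|YM)+n\log\theta .
\]
\end{lemma}

\begin{proof}
Displace the modes of $X$ by independent complex Gaussian variables of variance $T\ge1/\theta$, and call the result $X_T$. Then $B$ becomes a system $B_T$, displaced with variance $\theta T$. The Holevo information about the displacement cannot increase in passing from $X_TYM$ to $B_TM$. Hence
\[
H(B_T|M)-H(B|M)\le H(X_T|YM)-H(X|YM).
\]
If $X$ has mean photon number $nE$, then $H(X_T|YM)\le ng(E+T)$. Noise of variance $\theta T\ge1$ can be realized by a heterodyne measurement, followed by the preparation of displaced thermal states with $\theta T-1$ thermal photons per mode. Concavity of conditional entropy therefore gives $H(B_T|M)\ge ng(\theta T-1)$. Finally, $g(\theta T-1)-g(E+T)\to\log\theta$ as $T\to\infty$.
\end{proof}

A \emph{signal} is an $n$-mode system together with a side system, which may be trivial. For independent signals $Y_l$ with side systems $M_l$, and a real vector $u\ne0$, define
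\[
h\Big(\sum_lu_lY_l\Big)=\frac1n\,H\Big(\sum_l\frac{u_l}{\|u\|}Y_l\ \Big|\ M_1\cdots M_k\Big)+\log\|u\|^2 .
\]
Conditioning on further independent systems does not change this value, and $h(aY)=h(Y)+\log a^2$. We write $G_s$ for $\sqrt s$ times a fresh vacuum signal. Thus $h(G_s)=\log s$. We may replace $-G_s$ by $G_s$, and $G_s+G_{s'}$ by $G_{s+s'}$.

The second inequality below is the bosonic form of the Kaimanovich--Vershik inequality \cite{KV}.

\begin{lemma}\label{lem:KV}
Let $X,Y,Z$ be linear combinations of three disjoint sets of independent signals. Then
\begin{gather}
h(X+Y)\ge h(X),\label{mono}\\
h(X+Y+Z)-h(X+Y)\le h(X+Z)-h(X).\label{KV}
\end{gather}
Consequently,
\begin{equation}\label{slope}
h(Z+G_s)-h(Z+G_{s'})\le\log^+(s/s').
\end{equation}
\end{lemma}

\begin{proof}
Let hats denote normalized combinations, and write $X=x\hat X$, $Y=y\hat Y$, $Z=z\hat Z$. Condition every entropy on all the side systems. By independence, \eqref{mono} is Lemma~\ref{lem:basic} with $\theta=x^2/(x^2+y^2)$.

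For \eqref{KV}, identify combinations of $\hat X,\hat Y,\hat Z$ with vectors in $\RR^3$. Let $\Pi_1$ be the plane spanned by $(x,y,0)$ and $(0,0,1)$. Let $\Pi_2$ be the plane spanned by $(x,0,z)$ and $(0,1,0)$. Both contain the unit vector $S$ along $(x,y,z)$. The squared sine of the angle between them is
\[
\theta=\frac{x^2(x^2+y^2+z^2)}{(x^2+y^2)(x^2+z^2)} .
\]
Choose unit vectors $U_k\in\Pi_k$ orthogonal to $S$, and a unit normal $U'$ to $\Pi_1$. With suitable signs, $U_2=\sqrt\theta U'+\sqrt{1-\theta}\,U_1$. Lemma~\ref{lem:basic} gives $H(U_2|S)\ge H(U'|U_1S)+n\log\theta$, that is,
\[
H(SU_1)+H(SU_2)\ge H(S)+H(\hat X\hat Y\hat Z)+n\log\theta .
\]
By independence, $H(SU_1)=H(\widehat{X+Y})+H(\hat Z)$ and $H(SU_2)=H(\widehat{X+Z})+H(\hat Y)$. The entropy $H(\hat X\hat Y\hat Z)$ splits in the same way. Cancelling terms gives \eqref{KV}.

For $s\le s'$, inequality \eqref{slope} follows from \eqref{mono}. For $s>s'$, apply \eqref{KV} to $G_{s'}$, $Z$ and $G_{s-s'}$.
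\end{proof}

\subsection{Range and resolution of a code}

Fix a code of length $n$. Realize the loss on each link by two successive beam splitters with vacuum, each of transmissivity $1-\mu=\sqrt{1-\lambda}$. Then $\mu\ge\lambda/2$. Let $F_i$ be the light lost at the \emph{first} of them. From now on, $X_i$ denotes the signal with side system $F_i$, and $X_i^*$ denotes the same modes with side system $F_iR_i$. Revealing one part of the lost light limits the range of the signal, and discarding the other part limits its resolution.

\begin{lemma}\label{lem:absorb}
Let $X$ be $X_i$ or $X_i^*$, and let $a\neq0$ be real. Let $Z$ be a combination, possibly empty, of signals independent of user $i$. Then
\begin{align}
h(Z+aX+G_s)&\simeq h(Z+G_s)&&\text{if }s\ge a^2P,\label{range}\\
h(Z+aX+G_s)&\simeq h(Z+aX)&&\text{if }s\le a^2/P.\label{resol}
\end{align}
\end{lemma}

\begin{proof}
By scaling, \eqref{mono} and \eqref{KV}, it suffices to prove
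\[
h(X+G_P)\le p+3,\qquad h(X+G_{1/P})\le h(X)+3 .
\]

Suppose first that $P=1+N$. The normalized form of $X+G_P$ has at most one photon per mode on average, so $h(X+G_P)\le g(1)+\log(1+P)\le p+3$. When we form $X+G_{1/P}$, the discarded port has at most one photon per mode on average. The Araki--Lieb inequality then bounds the increase in $h$ by $g(1)+\log(1+1/P)\le3$.

Suppose now that $P=1+1/\lambda$. The coefficient of $A_i$ is $1-\mu$ in $X_i$ and $-\sqrt\mu$ in $F_i$. So $X_i+G_P+(1-\mu)\mu^{-1/2}F_i$ is a combination of vacuum modes, and its normalized form has entropy zero. Apply Lemma~\ref{lem:basic} to it, with $Y=F_i$ and trivial $M$. This gives
\[
h(X_i^*+G_P)\le h(X_i+G_P)\le\log\big(1+P+(1-\mu)^2/\mu\big)\le\log(3P).
\]
The second beam splitter contributes to $X$ a summand $G_\mu$ that is independent of the side systems and of the other summand. By \eqref{slope},
\[
h(X+G_{1/P})-h(X)\le\log\big(1+1/(\mu P)\big)\le\log3 .\qedhere
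\]
\end{proof}

\section{Coding strategies}\label{sec:codes}

The codes below are designed for the exponent $q=p-6$, which leaves room for constants in the photon budget. We assume $q\ge0$, since otherwise all the rates in our theorems are bounded by a constant.

\subsection{Comb codes}

We describe input states by position wavefunctions. Let $T_y$ be translation by $y$. Let $\chi$ be the unit vector equal to $\cos(\pi x/2)$ on $[-1,1]$ and to zero elsewhere.

A \emph{comb of rank $d$} is specified by a box $\cB=[w_1]\times\dots\times[w_d]$ and an additive map $\ell:\ZZ^d\to\RR$. We require $|\ell(a)|\ge8$ for every nonzero $a\in[4w_1]\times\dots\times[4w_d]$. The \emph{teeth} of the comb are the points of $\ell(\cB)$, and its wavefunction is
\[
\psi=|\cB|^{-1/2}\sum_{a\in\cB}T_{\ell(a)}\chi .
\]
A comb keeps little record of a translation by one of its own teeth.

\begin{lemma}\label{lem:comb}
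Any mixture of states $T_y\psi$, with each $y$ within distance $3$ of a tooth, has entropy at most $c(d+1)$.
\end{lemma}

\begin{proof}
For $a\in\prod_l[2w_l]$ and $f\in L^2[-4,4]$, the map $|a\rangle\otimes f\mapsto T_{\ell(a)}f$ is an isometry. Let $y=\ell(a)+u$ with $a\in\cB$ and $|u|\le3$. The preimage of $T_y\psi$ is the tensor product of $T_u\chi$ with the uniform superpositions over the sets $[w_l]+a_l$. By subadditivity we may treat the factors separately.

The states $T_u\chi$ have bounded oscillator energy, so their mixture has bounded entropy. For each other factor, identify $[2w]$ with the cyclic group of order $D=4w+1$ and measure in the Fourier basis. The distribution of the outcome $k$ does not depend on the shift. For $0<|k|\le2w$, the probability of $k$ is at most
\[
\frac1{D(2w+1)\sin^2(\pi k/D)}\le\frac1{2k^2}.
\]
Such a distribution has bounded Shannon entropy, which bounds the von Neumann entropy.
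\end{proof}

\begin{proposition}\label{prop:comb}
Let $\cM_1,\cM_2\subset\RR$ be finite sets, and let $\psi_1,\psi_2$ be combs of rank at most $d$. Suppose that, as $m_i$ ranges over $\cM_i$ and $x_i$ over $m_i+\supp\psi_i$:
\begin{itemize}
\item[(C1)] $|x_i|\le8\cdot2^q$;
\item[(C2)] $x_1+\kappa x_2$ determines $m_1$, and $x_2-\kappa x_1$ determines $m_2$;
\item[(C3)] $\kappa m_i$ is within distance $3$ of a tooth of $\psi_j$.
\end{itemize}
Then the rates $Q_i=(\log|\cM_i|-c(d+1))^+$ lie in the quantum capacity region.
\end{proposition}

\begin{proof}
Put $L=8\cdot2^q=P/8$, and let the physical position quadrature of each mode be $x/\sqrt L$. By (C2), the states $T_m\psi_i$ with $m\in\cM_i$ have disjoint supports. Every state in their span $\cS_i$ is therefore a superposition of disjoint translates of $\chi$ inside $[-L,L]$. Its mean photon number is at most
\[
\tfrac12(L+\pi^2L/4)\le2L\le\min\{N,1/\lambda\}.
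\]
By Lemma~\ref{lem:random} in the Appendix, it suffices to bound $I(R_i\rangle B_i)$ for the inputs $|\cM_i|^{-1/2}\sum_m|m\rangle^{R_i}\,T_m\psi_i$. We treat $i=1$.

First ignore the loss. The beam splitter then rotates the arguments $(x_1,x_2)$ of the wavefunction. Let $M$ be the result of measuring $R_1$, and let $E=R_2B_2$. Given $M=m$, the state of $B_1E$ is pure. Hence
\[
I(R_1\rangle B_1)=H(B_1)-H(E)=I(M;B_1)-I(M;E).
\]
By (C2), $I(M;B_1)=\log|\cM_1|$.

Translating the inputs by $(-m,-\kappa m)$ leaves $x_2-\kappa x_1$ fixed, so it acts on $B_1$ alone. It also removes $m$ from the first input. The state of $E$ given $m$ is thus the image of $T_{-\kappa m}\psi_2$ under a channel that does not depend on $m$. This channel applies the isometry $f\mapsto|\cM_2|^{-1/2}\sum_{m_2}|m_2\rangle T_{m_2}f$, mixes the result with $\psi_1$, and discards $B_1$. The set of teeth is symmetric, so (C3) and Lemma~\ref{lem:comb} give $I(M;E)\le c(d+1)$.

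Equal losses commute with the beam splitter, so we may apply them at the outputs. The mode $E'$ lost from $B_1$ has at most $4L\lambda\le2$ photons on average. Discarding it lowers the coherent information by at most $2H(E')\le2g(2)$.
\end{proof}

\subsection{Layered codes}

The \emph{layer} on an interval $[x,y]$ is the set
\[
\{100\cdot2^xa:\ a\in\ZZ,\ |a|\le2^{y-x}/100\}.
\]
It has at least $2^{y-x}/100$ elements, all of modulus at most $2^y$. Multiplying a layer by $\kappa$ shifts its interval by $e=\log\kappa$, which is $-b$ for weak coupling and $b$ for strong coupling.

A \emph{layout} assigns to Sender $i$ a family $\cI_i$ of at most three quantum intervals and a family $\cZ_i$ of at most one classical interval. Intervals of length zero are dropped, and $|\cI_i|,|\cZ_i|$ denote total lengths. Receiver $i$ will see the intervals in the list
\begin{equation}\label{list}
\cI_i,\quad\cZ_i,\quad\cZ_j+e,\quad\cI_j+e,\quad\cI_i+2e .
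\end{equation}
The layout is \emph{admissible} if the following hold for both values of $i$.
\begin{enumerate}
\item The intervals in $\cI_i$, $\cZ_i$ and $\cI_j+e$ lie below $q$.
\item Each interval in \eqref{list} lies wholly above or wholly below $e^+$. Those in the first three families lie above.
\item The intervals in \eqref{list} that lie above $e^+$ have disjoint interiors.
\end{enumerate}

\begin{proposition}\label{prop:layers}
An admissible layout achieves the quantum rates $(|\cI_i|-c)^+$. If $\lambda=0$, it achieves the entanglement-assisted rates $(|\cI_i|+\frac12|\cZ_i|-c)^+$.
\end{proposition}

\begin{proof}
Let $\cM_i$ be the sum of the layers on $\cI_i$. For the teeth of $\psi_i$, take the sum of the layers on those intervals of $\cI_j+e$ that lie above $e^+$. These intervals have disjoint interiors. In the quadrupled box, a highest nonzero layer $[x,y]$ contributes at least $100\cdot2^x$, and the others together at most $8\cdot2^x$. So $\psi_i$ is a comb.

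An interval of $\cI_j+e$ can be omitted only for weak coupling, and its layer then has elements of modulus at most $1$. This proves (C3). Let Sender $i$ also translate her state by an element $z_i$ of the layer on $\cZ_i$. Even with this translation, $|x_i|\le7\cdot2^q+1$, which proves (C1).

The number $x_i\pm\kappa x_j$ is a sum of at most two elements from each layer in \eqref{list}, plus a remainder of modulus at most $2\cdot2^{e^+}$. Consider two such sums whose contributions from some layer above $e^+$ differ. Let $[x,y]$ be the highest such layer. The difference there is at least $100\cdot2^x$. The at most ten other layers and the remainder each change this by at most $4\cdot2^x$. So the two sums differ, and $x_i\pm\kappa x_j$ determines $m_i$, $z_1$ and $z_2$.

Taking $z_1=z_2=0$ in Proposition~\ref{prop:comb} gives the first claim. If $\lambda=0$, each receiver can measure $(z_1,z_2)$ in every channel use without disturbing the state, and then undo the translation. The $z_i$ are thus error-free common messages in the sense of \cite{HK}, sent on top of the quantum code. Teleportation turns two of their bits into one qubit.
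\end{proof}

\subsection{Randomly aligned codes}

When $b$ is small compared with $q$, we use progressions with random steps in place of disjoint intervals.

\begin{lemma}\label{lem:align}
Let $r\ge2$ be an integer such that $r>\nu(t)$ or $2^{q/r}\le1/(8t)$. Suppose that $\gamma_i,d_i\ge0$ satisfy, for both values of $i$,
\begin{equation}\label{room}
\max\{2\gamma_i+\gamma_j,\ \ \gamma_1+\gamma_2+b,\ \ \gamma_i+2b\}\le q-d_i .
\end{equation}
Then there are integers $w_i\ge0$ with $(2w_i+1)^r\ge2^{\gamma_i-cr}$, and additive maps $\ell_i:\ZZ^r\to\RR$ with $|\ell_i|\le2^q$ on $[w_i]^r$, such that
\begin{equation}\label{distance}
|\ell_i(a)+\tau\ell_j(a')+t\,\ell_i(a'')|>20\cdot2^{d_i}
\end{equation}
for all nonzero $(a,a',a'')\in[4w_i]^r\times[4w_j]^r\times[4w_i]^r$.
\end{lemma}

\begin{proof}
Let $w_i=\lfloor2^{\gamma_i/r}/C\rfloor$ for a large absolute constant $C\ge9$. Then $(2w_i+1)^r\ge2^{\gamma_i}/C^r$ and $(8w_i+1)^r\le2^{\gamma_i}$. If $w_i=0$, put $\ell_i=0$. Otherwise draw the coefficients of $\ell_i$ independently and uniformly from the real interval $[0,S/w_i]$, where $S=2^q/r$.

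We claim that, for $w=w_i\ge1$ and every $a''\in[4w]^r$,
\begin{equation}\label{count}
\sum_{0\ne a\in[4w]^r}\frac{w}{\|a+ta''\|_\infty}\le(cw)^r .
\end{equation}
Every denominator is at least $(8w)^{1-r}$. If $r>\nu(t)$, this follows from the definition of $\nu$. Otherwise $t\|a''\|_\infty\le1/2$, so every denominator is at least $1/2$. For $x\ge1$, at most $(3x)^r$ vectors $a$ have denominator at most $x$, and no denominator exceeds $8w$. Splitting into dyadic ranges bounds the sum by
\[
w\,3^r(8w)^{r-1}+w\sum_{k\ge1,\ 2^k\le16w}(3\cdot2^k)^r\,2^{1-k}.
\]
This proves \eqref{count}, because $r\ge2$.

Now fix $(a,a',a'')$. By looking at a single random coefficient, we see that the number inside the modulus in \eqref{distance} has density at most
\[
\frac{w_i}{S\|a+ta''\|_\infty}\ \text{ if }a\ne0,\qquad
\frac{w_j}{\tau S\|a'\|_\infty}\ \text{ if }a=0,\ a'\ne0,\qquad
\frac{w_i}{tS\|a''\|_\infty}\ \text{ if }a=a'=0 .
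\]
Sum over the triples in each case, using \eqref{count}. The probability that \eqref{distance} fails for a given $i$ is at most
\[
40r\,(c/C)^r\,2^{d_i-q}\big(2^{2\gamma_i+\gamma_j}+2^{\gamma_1+\gamma_2+b}+2^{\gamma_i+2b}\big).
\]
By \eqref{room}, this is less than $1/2$ for all $r$ once $C$ is large enough.
\end{proof}

\section{Capacity of the optical interference channel}\label{sec:capacity}

\subsection{The outer bound}

\begin{theorem}[Outer bound]\label{thm:outer}
There is an absolute constant $c$ such that, for all $\eta$, $\lambda$ and $N$, every pair $(Q_1,Q_2)$ in the quantum capacity region satisfies
\[
\big((Q_1-c)^+,(Q_2-c)^+\big)\in\cR .
\]
\end{theorem}

\begin{proof}
It suffices to prove \eqref{R1}--\eqref{R6} up to additive constants, and by symmetry we may take $i=1$. For $Z$ independent of user $i$, put
\[
J_i(Z)=h(X_i+Z)-h(X_i^*+Z).
\]
This is $1/n$ times the mutual information between $R_i$ and the normalized form of $X_i+Z$, given the side systems. Hence $J_i\ge0$, and data processing gives $J_i(Z+Z')\le J_i(Z)$.

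Take a code with $\epsilon$ small and $n$ large. Data processing and the continuity of conditional entropy \cite{AF} give $I(R_i;B_i)\ge2H(R_i)-n$. For any system $W$ disjoint from $R_iB_i$, we have $I(R_i;B_i)+I(R_i;W)\le2H(R_i)$. Therefore $I(R_i;B_jR_jF_1F_2)\le n$. These two facts yield the decoding conditions
\begin{equation}\label{dec}
2Q_1\lesssim J_1(\kappa X_2)\le h(X_1)-h(X_1^*),\qquad
2Q_2\lesssim J_2(-\kappa X_1)\le h(X_2)-h(X_2^*),
\end{equation}
and the privacy conditions
\begin{equation}\label{priv}
J_1(-X_2/\kappa)\simeq J_1(-X_2^*/\kappa)\simeq J_2(X_1/\kappa)\simeq0 .
\end{equation}

\emph{Proof of \eqref{R1}.}
By \eqref{mono} and Lemma~\ref{lem:absorb}, we have $h(X_1)\le h(X_1+G_P)\simeq p$ and $h(X_1^*)\simeq h(X_1^*+G_{1/P})\ge-p$. Now use \eqref{dec}.

\emph{Proof of \eqref{R2} and \eqref{R5}.}
Let $m=\log^+\kappa^{-2}$, which is $2b$ for weak coupling and $0$ for strong coupling. Two applications of \eqref{range} give $h(X_1+\kappa X_2)\lesssim p+\log^+\kappa^2$. By \eqref{mono}, $h(X_1^*+\kappa X_2)\ge h(X_2)+\log\kappa^2$. Hence
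\begin{equation}\label{noise}
2Q_1\lesssim p+m-h(X_2).
\end{equation}
Next let $s=\min\{1,\kappa^{-2}\}/P$. Then
\begin{align*}
2Q_1&\lesssim h(X_1-X_2^*/\kappa)-h(X_1^*)&&\text{by \eqref{dec}, \eqref{mono}}\\
&\simeq h(X_1^*+G_s-X_2^*/\kappa)-h(X_1^*+G_s)&&\text{by \eqref{priv}, \eqref{resol}}\\
&\le h(G_s-X_2^*/\kappa)-\log s&&\text{by \eqref{KV}}\\
&\simeq p+m+h(X_2^*)&&\text{by \eqref{resol}}.
\end{align*}
Adding \eqref{noise} and $2Q_2\lesssim h(X_2)-h(X_2^*)$ gives $4Q_1+2Q_2\lesssim2(p+m)$.

\emph{Proof of \eqref{R3}.}
Here $\kappa=\tau$. Let $X$ and $Y$ be signals of different senders, starred or not and with either sign. We claim that
\begin{equation}\label{swap}
h(X+\tau Y)\lesssim h(Y-\tau X)+\Lambda,\qquad\Lambda=\max\{2b,\ 2p-4b\}.
\end{equation}
Put $U=G_{1/P}-\tau X$, $s=\max\{tP,1/P\}$ and $s'=1/(t^2P)$. By scaling, \eqref{mono} and \eqref{KV},
\[
h(X+\tau Y)-2b\le h(U-tY)\le h(U)+h(G_{1/P}-tY)+p=h(U)+h(Y+G_{s'})-\log s'.
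\]
By \eqref{resol}, then \eqref{KV}, and then \eqref{mono} and \eqref{range},
\[
h(Y-\tau X)\simeq h(U+Y)\ge h(U)+h(U+G_s+Y)-h(U+G_s)\gtrsim h(U)+h(Y+G_s)-\log s .
\]
By \eqref{slope}, the last expression in the first chain exceeds that in the second by at most $\log^+(s/s')=(2p-6b)^+$. This proves \eqref{swap}.

Combining \eqref{priv} with \eqref{swap}, we obtain
\begin{align*}
h(X_1+\tau X_2)&\simeq h(X_1+\tau X_2^*)\lesssim h(X_2^*-\tau X_1)+\Lambda,\\
h(X_2-\tau X_1)&\simeq h(X_2-\tau X_1^*)\lesssim h(X_1^*+\tau X_2)+\Lambda .
\end{align*}
Their sum says that $J_1(\tau X_2)+J_2(-\tau X_1)\lesssim2\Lambda$. So $Q_1+Q_2\lesssim\Lambda$ by \eqref{dec}.

\emph{Proof of \eqref{R4} and \eqref{R6}.}
Write $\phi(s)=h(X_2+G_s)$ and $Z=-X_2/\kappa$. For $0<s\le P$, consider the identity
\[
J_1(G_s)=J_1(G_s+Z)+\big[h(X_1^*+G_s+Z)-h(X_1^*+G_s)\big]-\big[h(X_1+G_s+Z)-h(X_1+G_s)\big].
\]
The first term is $\lesssim0$ by data processing and \eqref{priv}. By \eqref{KV}, the first bracket is at most $\phi(\kappa^2s)-\log(\kappa^2s)$. By \eqref{KV} and \eqref{range}, the second bracket is at least
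\[
h(X_1+G_P+Z)-h(X_1+G_P)\simeq\phi(\kappa^2P)-\log(\kappa^2P).
\]
Now put $W=X_1^*+\kappa X_2$ and $\Delta=h(W+G_s)-h(W)$. By \eqref{mono} and data processing,
\[
J_1(\kappa X_2)\le J_1(\kappa X_2+G_s)+\Delta\le J_1(G_s)+\Delta .
\]
Altogether,
\begin{equation}\label{single}
2Q_1\lesssim\Delta+\phi(\kappa^2s)-\phi(\kappa^2P)+\log(P/s).
\end{equation}

For weak coupling we may assume $tP\ge1$, since otherwise \eqref{R1} implies \eqref{R4}. Take $s=1/(t^2P)$, which lies between $1/P$ and $P$. By \eqref{resol} and \eqref{KV},
\[
\Delta\simeq h(W+G_s)-h(W+G_{1/P})\le\phi(s/t)-\phi(1/(tP)).
\]
Since $\kappa^2s=1/(tP)$, two terms in \eqref{single} cancel. By \eqref{slope},
\[
2Q_1\lesssim\phi(1/(t^3P))-\phi(tP)+2\log(tP)\le(8b-2p)^++2(p-2b).
\]
This is \eqref{R4}.

For strong coupling, $\kappa^2=1/t$. Take $s=\min\{P,1/(tP)\}$, so that $\Delta\simeq0$ by \eqref{resol}. If $s=P$, then \eqref{single} gives $Q_1\lesssim0$. Otherwise use the bounds $\log x\le\phi(x)\lesssim\log\max\{x,P\}$. They give
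\[
2Q_1\lesssim\log\max\{1/(t^2P),\,P\}-\log(P/t)+\log(tP^2)=2(p-2b)^+ .\qedhere
\]
\end{proof}

\subsection{Achievable rates}

\begin{theorem}[Inner bound]\label{thm:inner}
There is an absolute constant $c$ such that, for all $\eta$, $\lambda$ and $N$ and every $(Q_1,Q_2)\in\cR$, the pair
\[
\big((Q_1-c\Gamma)^+,(Q_2-c\Gamma)^+\big)
\]
lies in the quantum capacity region. Here $\Gamma$ is given by \eqref{gap}.
\end{theorem}

\begin{proof}
Replacing $p$ by $q$ moves each bound in Definition~\ref{def:polygon} by at most $12$, so we may work with $\cR(q)$. We will reach this polygon to within $cr$, for any $r$ allowed in Lemma~\ref{lem:align}. This suffices. If $\nu(t)<\infty$, we may take $r=\nu(t)+1$. If $b\ge2$, we may take $r=2+\lceil q/(2b-3)\rceil$. If $b<2$, a gap of $3p/(b+1)\ge p$ holds trivially.

\emph{Weak coupling, $q\le3b$.}
Every point of $\cR(q)$ has $Q_i\le q$ and $Q_1+Q_2\le2b$. Assume $Q_1\ge Q_2$, put $v=(Q_1-b)^+$, and use the layout
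\begin{equation}\label{base}
\cI_1=\{[0,Q_1-v],\ [b,b+v]\},\qquad\cI_2=\{[v,v+Q_2]\}.
\end{equation}
Since $v+Q_2\le\min\{b,Q_1\}$, the only interfering interval above $0$ is $[0,v]$ at Receiver~2. The layout is admissible, and Proposition~\ref{prop:layers} applies.

\emph{Weak coupling, $3b\le q\le4b$.}
Now $Q_i\le2b$ and $Q_1+Q_2\le2q-4b$. By symmetry and time-sharing, it is enough to reach $(2b,2q-6b)$. Take
\[
\cI_1=\{[0,b],\ [q-2b,2b],\ [3b,q]\},\qquad\cI_2=\{[0,q-3b],\ [3b,q]\}.
\]
The interfering intervals above $0$ are $[b,q-2b]$ and $[2b,q-b]$ at both receivers, together with $[q-3b,b]$ at Receiver~2. So this layout is admissible too.

\emph{Weak coupling, $q\ge4b$.}
The polygon is contained in the set where $Q_i\le q-2b$ and $2Q_i+Q_j\le q+2b$. It is enough to reach the following vertices of that set.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|ccc}
\text{range}&\text{vertex}&v&\gamma_1&\gamma_2\\ \hline
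q\ge4b&\big(\frac{q+2b}3,\frac{q+2b}3\big)&0&\frac{q-b}3&\frac{q-b}3\\
4b\le q\le6b&(q-2b,\ 6b-q)&\frac q2-2b&\frac q2-b&3b-\frac q2\\
q\ge6b&\big(\frac q2+b,\ 0\big)&b&\frac q2-b&0
\end{array}
\]
In each row $0\le v\le b$, and the vertex equals $(b+v+\gamma_1,\ b-v+\gamma_2)$. Substitution shows that \eqref{room} holds with $d_1=b+v$ and $d_2=b$.

Start from the code of layout \eqref{base} for the rates $(b+v,b-v)$. In this code $\psi_1=\chi$, and the teeth of $\psi_2$ form the layer on $[0,v]$. We have $|x_i|\le3\cdot2^{d_i}$ and $|x_i\pm\tau x_j|\le6\cdot2^{d_i}$. Take $\cG_i=\ell_i([w_i]^r)$ from Lemma~\ref{lem:align}. Replace $\cM_i$ by the sumset $\cM_i+\cG_i$, and add $\tau\cG_i$ to the teeth of $\psi_j$ in the same way.

We check that the new states are combs. For nonzero $a$ in the quadrupled boxes, \eqref{distance} gives $\tau|\ell_2(a)|>20$ and $\tau|\ell_1(a)|>20\cdot2^v$. The old layer of $\psi_2$ contributes at most $4\cdot2^v$, so the required separation holds. Conditions (C1) and (C3) are immediate.

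At Receiver $i$, the new terms add up to
\[
\ell_i(a)+\tau\ell_j(a')+t\,\ell_i(a''),\qquad a,a''\in[w_i]^r,\quad a'\in[2w_j]^r .
\]
Here $a$ is the new part of his message. The other message is aligned with his own sender's comb in $a'$. By \eqref{distance}, distinct triples give values more than $20\cdot2^{d_i}$ apart, while the old terms vary by at most $12\cdot2^{d_i}$. So the received value determines the triple, and then the old part of the message. This proves (C2), and Proposition~\ref{prop:comb} reaches the vertex to within $cr$.

\emph{Strong coupling.}
If $q<2b$, the polygon is the origin. Otherwise let $(\gamma_1,\gamma_2)\in\cR(q)$. Averaging $2\gamma_1+\gamma_2\le q$ and $\gamma_2+2b\le q$ gives $\gamma_1+\gamma_2+b\le q$. So \eqref{room} holds with $d_1=d_2=0$.

Take $\cM_i=\tau\cG_i$, and let $\psi_j$ be the comb with teeth $\cG_i=\kappa\cM_i$. Conditions (C1) and (C3) hold. The number $\tau(x_i\pm\kappa x_j)$ is within distance $2$ of $\ell_i(a)+\tau\ell_j(a')+t\,\ell_i(a'')$, where now $a''$ is the message. So \eqref{distance} gives (C2), and Proposition~\ref{prop:comb} completes the proof.
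\end{proof}

\subsection{Entanglement assistance}

\begin{theorem}[Entanglement-assisted sum capacity]\label{thm:EA}
Let $\lambda=0$, and put
\[
\Sigma=\begin{cases}
\min\{2p,\ \max\{2b,p\},\ \frac23(p+2b)\}&\text{for weak coupling},\\[2pt]
\min\{(p-b)^+,\ \frac23p\}&\text{for strong coupling}.
\end{cases}
\]
The largest entanglement-assisted value of $Q_1+Q_2$ lies between $\Sigma-c\Gamma$ and $\Sigma+c$, where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Converse.}
Include Receiver $i$'s share of the entanglement in $R_i$. This share is independent of the original reference, so \eqref{dec} still holds by the chain rule. The privacy conditions may fail, but \eqref{R1} and \eqref{noise} did not use them. Since $\lambda=0$, the Araki--Lieb inequality gives $h(X_2^*)\ge-h(X_2)$. So \eqref{dec} implies $Q_2\lesssim h(X_2)$. With \eqref{noise}, this restores \eqref{R2} and \eqref{R5}. It remains to prove the bounds $\max\{2b,p\}$ and $(p-b)^+$.

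Write $\phi_i(s)=h(X_i+G_s)$. Mix $X_i$ with vacuum so that one port $B$ is the normalized form of $X_i+G_s$. Up to sign, the other port $E$ is then the normalized form of $X_i+G_{1/s}$. Let $R'$ be a purifying system for $X_i$ that contains $R_i$.

For $s\ge1$, the port $B$ can be simulated by attenuating $E$. Hence $H(E)-H(B)=\frac12[I(R';E)-I(R';B)]\ge0$. For every $s$, we also have $H(E|R_i)\ge H(E|R')=H(B)-H(X_i)$. Together with \eqref{mono} for $s<1$, these facts give
\begin{align}
\phi_i(s)-\phi_i(1/s)&\le\log^+s,\label{U1}\\
h(X_i^*+G_{1/s})&\ge\phi_i(s)-\log s-h(X_i).\label{U2}
\end{align}

Put $s=tP$. For weak coupling, \eqref{dec}, \eqref{mono} and Lemma~\ref{lem:absorb} give
\[
2Q_1\lesssim h(X_1+G_s)-h(\tau X_2+G_{1/P})=\phi_1(s)-\phi_2(1/s)+2b .
\]
Add the corresponding bound for $Q_2$ and apply \eqref{U1}. The result is $Q_1+Q_2\lesssim(p-2b)^++2b=\max\{2b,p\}$.

For strong coupling, the same facts and \eqref{U2} give
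\begin{align*}
2Q_1&\lesssim h(X_2+\tau X_1)-h(X_2)\lesssim\phi_2(s)-h(X_2),\\
2Q_2&\lesssim J_2(-\kappa X_1+G_{1/s})\le J_2(G_{1/s})\le\phi_2(1/s)-\phi_2(s)+\log s+h(X_2).
\end{align*}
Therefore $2(Q_1+Q_2)\lesssim\phi_2(1/s)+\log s\lesssim\log^+(sP)=2(p-b)^+$.

\emph{Achievability.}
Again replace $p$ by $q$. Outside the four ranges below, $\Sigma$ is the largest sum rate in $\cR(q)$, and Theorem~\ref{thm:inner} applies. Within them, give both senders the following layout.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cc|cc|l}
\text{coupling}&\text{range}&\cI&\cZ&\text{interference above }e^+\\ \hline
\text{weak}&2b\le q\le3b&[0,b]&[2b,q]&[b,q-b]\\
\text{weak}&3b\le q\le4b&[0,b],\,[3b,q]&[q-b,3b]&[b,q-2b],\,[q-2b,2b],\,[2b,q-b]\\
\text{strong}&b\le q\le2b&\emptyset&[b,q]&[2b,q+b]\\
\text{strong}&2b\le q\le3b&[b,q-b]&[q-b,2b]&[2b,q],\,[q,3b],\,[3b,q+b]
\end{array}
\]
Each layout is admissible. The quantity $2|\cI|+|\cZ|$ equals $q$ in the weak rows and $q-b$ in the strong rows. Proposition~\ref{prop:layers} completes the proof.
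\end{proof}

\section{Discussion}\label{sec:discussion}

We have approximated the quantum capacity region of the symmetric optical interference channel and, without loss, its entanglement-assisted sum capacity. The assisted optimum has the shape of a Han--Kobayashi code, with classical common messages and quantum private messages. Entanglement is used only for teleportation.

The results have three limitations. First, our constants are not optimized, so the theorems are informative only when $P$ is large, which requires many photons and little loss. Second, for a fixed rational $t$, such as that of the balanced beam splitter, $\Gamma$ grows in proportion to $\log P$. Our bounds do not match there. Third, the two links must have equal budgets and equal losses.

Lemmas~\ref{lem:basic}--\ref{lem:absorb} do not use the symmetry between the links, so they may help with unequal links and with more users. We also leave open the full entanglement-assisted region and the trade-off between classical and quantum messages, uniformly in the coupling.

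\appendix

\subsection{Random coding}

\begin{lemma}\label{lem:random}
Let $\cS_i$ be a finite-dimensional subspace of the mode $A_i$ in which every state has finite mean photon number at most $N$. Let $R_i$ be maximally entangled with $\cS_i$. Then the rates $I(R_i\rangle B_i)^+$ lie in the quantum capacity region.
\end{lemma}

\begin{proof}
This is the basic inner bound mentioned in \cite{CNS}. Each receiver may first truncate his mode at a large photon number. Since $R_i$ has finite dimension, this changes the coherent information by an arbitrarily small amount \cite{AF}.

We use the following form of the quantum coding theorem \cite{HHWY}. Take a finite-dimensional channel with input space $\cS$, and a rate below the coherent information of the maximally mixed input. Then a Haar-random subspace of $\cS^{\otimes n}$ of that rate has a decoder whose expected entanglement fidelity tends to one.

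Apply this theorem to the channel from $\cS_i$ to $B_i$ with Sender $j$'s input maximally mixed on $\cS_j$. Draw the two subspaces independently. The fidelity of pair $i$ is affine in Sender $j$'s input state, and the expectation of that state is maximally mixed on $\cS_j^{\otimes n}$. So both expected errors on the interference channel tend to zero, and some pair of subspaces makes both errors small. Every state in $\cS_i^{\otimes n}$ obeys the photon constraint.
\end{proof}

\subsection{Exceptional couplings}

\begin{lemma}\label{lem:measure}
Let $0<t_0\le1/2$, and let $m\ge2$ be an integer. The set of $t\in[t_0,2t_0]$ with $\nu(t)>m$ has measure at most $14\cdot2^{-m}t_0$.
\end{lemma}

\begin{proof}
Such a $t$ satisfies $|k-tl|<(2l)^{-m}\le1/2$ for some positive integers $k,l$. This forces $k\le2tl\le4t_0l$. Each pair $(k,l)$ excludes an interval of length $2(2l)^{-m}/l$. The total length is at most $8t_0\sum_{l\ge1}(2l)^{-m}\le14\cdot2^{-m}t_0$.
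\end{proof}

\end{document}
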